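# How Many Similarity Evaluations Does Learning Take?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theory of Balcan, Blum and Srebro, a similarity function is good if, under some weighting of the data, examples are on average more similar to their own class by a margin $\gamma$. The weighting only has to exist. A learner who knows it need only compare the test point with the sample, whereas their algorithm, which does not know it, compares every example with every landmark. We ask whether these extra comparisons are necessary.

We show that they are. Predicting a single label with error $\epsilon$ takes $\tilde\Theta(1/(\epsilon\gamma^4))$ evaluations, even if labels are free, queries are adaptive, and answers are exact. The same bound holds for positive semi-definite kernels of margin $\gamma$, so the kernel Perceptron is optimal among black-box algorithms up to logarithmic factors. With noisy kernel evaluations and constant error, the exponent 4 becomes 6 if the noise is redrawn at each query and 8 if it persists.

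## 1 Introduction

A similarity function can be the most expensive part of a learning system. One evaluation may mean aligning two proteins, asking a person, or running a quantum circuit. Balcan, Blum and Srebro [2] study learners that see the data only through such a function $K$, and they count examples. Here we count calls to $K$.

The question comes from one step in their development. Their Definition 6 has the designer supply both $K$ and a weighting $w$ of the examples. A test point can then be classified by a weighted average of about $1/\gamma^2$ similarities. Their Definitions 7 and 8 ask only that $w$ exist. At constant error this hardly changes the sample size, but the algorithm now fills in a table of about $1/\gamma^4$ similarities. Could a learner who wants just one label, and who sees the test point in advance, skip most of the table?

The closest earlier work concerns kernels and asks the learner to solve an optimization problem. Cesa-Bianchi, Mansour and Shamir [6] bound the number of evaluations needed to output good coefficients for regularized risk minimization, including the hinge loss. Fernández, Woodruff and Yasuda [9] give tight bounds for ridge regression. These lower bounds use block-diagonal kernels. For such a kernel one prediction is easy, because the test point's own row identifies its block. Backurs, Indyk and Schmidt [1] prove conditional time lower bounds for solving such problems to high accuracy. None of these results shows that prediction needs more than one row of the matrix.

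**Our Results:** We determine the number of evaluations needed for one prediction, up to logarithmic factors.

| Assumption | Evaluations |
|---|---|
| Good similarity function, weights given | $O(\gamma^{-2}\log(1/\epsilon))$, from [2] |
| Good similarity function, weights unknown | $\tilde\Theta(\gamma^{-4}/\epsilon)$ |
| Good kernel | $\tilde\Theta(\gamma^{-4}/\epsilon)$ |
| Good kernel, fresh unit noise, constant $\epsilon$ | $\tilde\Theta(\gamma^{-6})$ |
| Good kernel, persistent unit noise, constant $\epsilon$ | $\tilde\Theta(\gamma^{-8})$ |

The upper bounds use standard ideas, and our main contribution is the lower bounds. They place no restriction on the form of the hypothesis or on running time.

The main obstacle is positive semi-definiteness. A hard kernel must hide a signal of size $\gamma^2$ under noise of size $\gamma$, but on $n$ points it can carry independent noise only of size about $n^{-1/2}$. Inner products of random vectors have the right size. However, they can be told apart from independent noise after very few queries [4], and the comparisons in [3] concern sets of entries fixed in advance. We instead construct positive semi-definite noise that hides small shifts from an adaptive observer about as well as independent noise would.

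## 2 Background and Notation

A learning problem $P$ is a distribution over a space $X$ together with labels $y(x)\in\{-1,1\}$. We use the zero-error cases of the two notions in [2], which makes the lower bounds stronger.

**Definition 1.** *A function $K:X\times X\to[-1,1]$ is a* **$\gamma$-good similarity function** *for $P$ if there is $w:X\to[0,1]$ such that almost every $x$ satisfies*
$$\mathbf E_{x'\sim P}[y(x)y(x')w(x')K(x,x')]\ge\gamma .$$
*It is a* **$\gamma$-good kernel** *if $K(x,x')=\langle\phi(x),\phi(x')\rangle$ with $\|\phi(x)\|\le1$, and some unit vector $\beta$ has $y(x)\langle\beta,\phi(x)\rangle\ge\gamma$ almost surely.*

**Definition 2.** *A* **predictor with budget $Q$** *is a randomized algorithm that is told the labels of independent examples $x_1,x_2,\dots\sim P$. There is also an independent test point $x_0\sim P$. The predictor adaptively requests at most $Q$ exact values $K(x_i,x_j)$, with $i,j\ge0$, and then guesses $y(x_0)$. Its* **error** *is the overall probability of a wrong guess.*

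The predictor knows $\gamma$ and $\epsilon$, and nothing else about $P$ or $K$. The budget covers training and testing together. The list of queries and answers is the *transcript*. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(1/(\epsilon\gamma))$. The norm of an array is the Euclidean norm of its entries, and $\mathbf E[Y;\mathcal A]$ means $\mathbf E[Y1_{\mathcal A}]$.

## 3 Sufficient Budgets for Learning

We first record what known algorithms cost.

**Theorem 1.** *Error at most $\epsilon\le1/2$ can be achieved with budget*

*(a) $O(\gamma^{-2}\log(1/\epsilon))$ for a $\gamma$-good similarity function, if the weights $w(x_i)$ are given;*

*(b) $O(1/(\epsilon\gamma^4))$ for a $\gamma$-good kernel;*

*(c) $\tilde O(1/(\epsilon\gamma^4))$ for a $\gamma$-good similarity function.*

*Proof.* For (a), use the sign of $\sum_i y(x_i)w(x_i)K(x_0,x_i)$ and apply Hoeffding's inequality.

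For (b), recall that the Perceptron makes at most $1/\gamma^2$ mistakes on points of the unit ball with margin $\gamma$ [10]. Let $m=\lceil1/(\epsilon\gamma^2)\rceil$, train on a uniformly random number of examples between $0$ and $m-1$, and predict. The error is at most $1/(\gamma^2m)$, and each point costs at most $1/\gamma^2$ evaluations.

For (c), map each point to its similarities with $q=\lceil8\ln(1/\delta)/\gamma^2\rceil$ random landmarks, divided by $\sqrt q$. By Theorem 3 of [2], with probability $1-\delta$ some separator has margin $\gamma/2$ on all but a $\delta$ fraction of the mapped points. Proceed as in (b), with $m=\lceil8/(\epsilon\gamma^2)\rceil$ and $\delta=\epsilon/(2m+2)$. The cost is $mq$. □

## 4 Necessary Budgets for Learning

We now show that (b) and (c) cannot be improved by more than logarithmic factors. There are absolute constants $c,\gamma_0>0$ for which the following two theorems hold whenever
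$$\gamma\le\gamma_0,\qquad \exp(-\gamma^{-1/6})\le\epsilon\le0.49,\qquad Q\le\frac{c}{\epsilon\gamma^4\log^{17}(1/(\epsilon\gamma))}.$$

**Theorem 2 (Unknown weights require the whole table).** *Every predictor with budget $Q$ has error greater than $\epsilon$ on some finite learning problem with a symmetric $\gamma$-good similarity function.*

**Theorem 3 (Positive semi-definiteness does not help).** *Every predictor with budget $Q$ has error greater than $\epsilon$ on some finite learning problem with a $\gamma$-good kernel.*

One random construction proves both theorems (Section 4.1). As in classical sample-size bounds [8], its difficulty lies in a rare subpopulation. We show that flipping the label of a rare test point amounts to moving every rare example slightly (Section 4.2), and that few queries reach rare examples (Section 4.3). We then show that the movement can be absorbed into the noise (Sections 4.4–4.6).

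### 4.1 A Random Learning Problem

Let $n$ be the least even integer above $(\epsilon\gamma)^{-20}$. Put $p=3\epsilon$ if $\epsilon\le1/6$, and $p=1$ otherwise. Set
$$\ell=\lceil20\ln n\rceil,\qquad k=\lfloor\gamma^{-2}\ell^{-8}\rfloor,\qquad d=k\ell^4,$$
$$\delta=10^{-3},\qquad\kappa=\frac{\delta}{2\sqrt\ell},\qquad\tau=2^{-\ell}\sqrt d,\qquad\mu=\delta(e_1+e_2)\in\mathbb R^d.$$
It suffices to treat $Q=\lfloor k^2/(p\ell)\rfloor$. Asymptotics are as $\gamma\to0$, uniformly in $\epsilon$. In particular $\ell\to\infty$ and $k\ge\ell^2$.

The distribution is uniform on $n$ points, half of each label. Each point is independently *rare* with probability $p$ and otherwise *common*. A point with label $y$ receives a number $a$ and a vector $h\in\mathbb R^d$:

- If it is common, $a=4\sqrt\ell\,y$ and $h\sim N(0,I)$.
- If it is rare, $a=0$ and $h\sim N\big(y\mu,\ I-(1-\kappa^2)e_1e_1^\top\big)$.

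Thus the coordinate $h(1)$ reveals the label of a rare point, while the mean direction $\mu$ says almost nothing about it.

Each point also receives $\psi\sim N(0,24^2I_d)$ and $b^0,\dots,b^{\ell-1}\sim N(0,I_d)$. Each unordered pair receives $Z_{xx'}\sim N(0,1)$. All these draws are independent. For $x\ne x'$, define
$$\phi(x)=(a,\ h,\ \psi+b^0,\dots,\psi+b^{\ell-1}),\qquad W_{xx'}=\langle\phi(x),\phi(x')\rangle+\tau Z_{xx'}.\tag{4.1}$$

**Lemma 1.** *Let $K_1=W/(C\ell d)$ and $K_2=W/(C\sqrt{\ell^3d})$, both with value 1 on the diagonal. For a suitable constant $C$, with probability $1-o(p)$, $K_1$ is a $\gamma$-good kernel and $K_2$ is a $\gamma$-good similarity function.*

*Proof.* See Appendix A. □

It therefore suffices to show that a predictor querying $W$ has error at least $(0.499-o(1))p$, averaged over the construction. We let the predictor run on arbitrary real arrays, stopping it after $Q$ queries.

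### 4.2 Reduction to Two Nearby Arrays

A predictor touches at most $2Q$ examples. Since the classes have equal size, the label sequence is independent of the construction and of the test point. We may therefore prepare a pool of $N=4Q$ examples, half of each label, and hand out the next one of the appropriate label whenever a new example is touched.

The pool and the test point are all distinct with probability $1-O(N^2/n)=1-o(p)$. Condition on this, and on the test point being rare. We may assume that the predictor is deterministic and makes no repeated or diagonal queries. Its queries then form a graph $G$ on $\{0,\dots,N\}$.

Write $h^+$ and $h^-$ for the test point's vector under its two possible labels.

**Lemma 2.** *There is a coupling under which, with probability at least $1-2\delta-o(1)$,*
$$\langle h^+,\mu\rangle=\langle h^-,\mu\rangle,\qquad\|h^+\|=\|h^-\|=(1+o(1))\sqrt d,\qquad\|h^+-h^-\|\le1,$$
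*and also $|h^\pm(1)\mp\delta|\le\delta/2$ and $|h^\pm(2)|\le2\sqrt\ell$.*

*Proof.* The sums $h^\pm(1)+h^\pm(2)$ have laws $N(\pm2\delta,1+\kappa^2)$, whose total variation distance is less than $2\delta$. Couple the sums maximally, and draw the two coordinates conditionally on them. The stated coordinate bounds fail with probability $o(1)$.

The two values of $h(1)^2+h(2)^2$ now differ by $O(\ell)$. The squared length of the remaining coordinates is $\chi^2_{d-2}$, whose density is unimodal and bounded by $O(d^{-1/2})$. A shift by $O(\ell)$ changes this law by $O(\ell/\sqrt d)=o(1)$ in total variation. So we can make the total lengths equal and give the remaining parts the same direction. Those parts then differ by $o(1)$, and each of the first two coordinates differs by at most $3\delta$. □

Fix such a pair. The projections of $h^\pm$ onto $\mu^\perp$ have equal length, at least $\sqrt d/2$. Hence some rotation $U$ fixes $\mu$, sends $h^-$ to $h^+$, and has $\|U-I\|_{\rm op}\le2/\sqrt d$. When the test label is negative, apply $U$ to all the vectors $h$. This changes no entry of $W$.

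The two cases now have the same test vector $h_0=h^+$ and the same law of common examples. They differ only in the low-variance direction of the rare examples, which is $v_+=e_1$ or $v_-=Ue_1$.

Write $v_\pm=v\cos\theta\pm v'\sin\theta$, with $v,v'$ orthonormal and $|\sin\theta|\le d^{-1/2}$. Put
$$\eta=\sqrt{1-(1-\kappa^2)\sin^2\theta},\qquad s_0=-(1-\kappa^2)\sin\theta\cos\theta/\eta,$$
so that $|s_0|\le2/\sqrt d$. For $i\ge1$, take independent standard Gaussians $\zeta_i,\xi_i\in\mathbb R$ and $g_i\in\{v,v'\}^\perp$, and let
$$h_i^s=\begin{cases}\zeta_iv+\xi_iv'+g_i&i\text{ common},\\[2pt] y_i\mu+(\kappa\zeta_i/\eta+s\xi_i)\,v+\eta\xi_iv'+g_i&i\text{ rare}.\end{cases}\tag{4.2}$$
Let $W^s$ be the resulting array (4.1). Comparing covariances in the plane of $v,v'$ shows that the test labels $\pm1$ correspond exactly to $s=\pm s_0$.

**Proposition 1.** *The transcripts on $W^{s_0}$ and $W^{-s_0}$ have total variation distance $o(1)$.*

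To prove this we follow the predictor on the intermediate array $W^0$, and write $h_i=h_i^0$. The following conditions hold except with probability $n^{-2}$.

- **(R1)** For every set $S$ of at most $k$ indices and every $t$, the matrices with rows $(\psi_j/24)_{j\in S}$ and $(b_j^t)_{j\in S}$ have all singular values in $[\sqrt d/2,\,2\sqrt d]$.
- **(R2)** For every $i\ge1$, the numbers $|\zeta_i|$, $|\xi_i|$ and $|\langle g_i,\mu\rangle|$ are at most $\sqrt\ell$.

Indeed, the singular values of a $j\times d$ standard Gaussian matrix lie within $\sqrt j+u$ of $\sqrt d$, except with probability $2e^{-u^2/2}$ [7]. Take $u=\sqrt d/4$ and a union bound over at most $e^{k\ell}$ matrices. Condition (R2) follows from Gaussian tails.

Under (R2), every $j\ge0$ satisfies
$$|\langle h_j,v\rangle|+|\langle h_j,\mu\rangle|=O(\sqrt\ell),\qquad|\langle h_j,v'\rangle|=O(\sqrt d).\tag{4.3}$$
For $j=0$ this uses Lemma 2 and $\langle h_0,v_\pm\rangle=h^\pm(1)$.

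### 4.3 Few Queries Reach Rare Examples

Among the rare examples $i\ge1$, let $H$ contain those of degree greater than $k$ in $G$, and let $L$ contain the rest. Let $E$ be the set of edges of $G$ that meet $L$.

**Lemma 3.** *With probability $1-o(1)$, we have $|H|\le k$ and $|E|\le k^2$.*

*Proof.* Fix $i\ge1$ and put $D_i=\min(\deg i,k)$. Condition on all variables except $b_i^0$ and the type of $i$, and suppose that they satisfy their parts of (R1) and (R2). Entries not involving $i$ are now constants, and
$$W^0_{ij}=\langle b_i^0,\psi_j+b_j^0\rangle+c_j,$$
where $c_j$ depends only on the type of $i$. Changing that type changes $a_i$ by $4\sqrt\ell$ in absolute value, and changes $h_i$ by
$$y_i\mu+(\kappa/\eta-1)\zeta_iv+(\eta-1)\xi_iv'.$$
Since $1-\eta=O(1/d)$, (4.3) shows that $c_j$ changes by some $\Delta_j=O(\ell)$.

Stop the run after the $k$th query involving $i$, if there is one. The stopped transcript determines $D_i$. Given the past, each answer involving $i$ is Gaussian, with the same variance for both types and means that differ by, say, $\alpha_t$ standard deviations. Let $A$ be the Gram matrix of the queried vectors $\psi_j+b_j^0$. By Gram–Schmidt and (R1), every such run has
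$$\sum_t\alpha_t^2=\Delta^\top A^{-1}\Delta=O(k\ell^2/d)=O(\ell^{-2}).$$

If $i$ is rare, the log likelihood ratio of rare to common is $\sum_t(\alpha_tG_t+\alpha_t^2/2)$, where the $G_t$ are standard Gaussian innovations. By the exponential martingale bound, the ratio exceeds 2 with probability $e^{-\Omega(\ell^2)}$. Thus
$$\mathbf E[D_i\mid\text{rare}]\le2\,\mathbf E[D_i\mid\text{common}]+ke^{-\Omega(\ell^2)}.$$
The inequality is trivial with "rare" on the right, so it also holds with the average over types on the right. Removing the conditioning and summing over $i$ gives
$$\mathbf E\sum_{i\text{ rare}}D_i\le2p\cdot2Q+Nk\big(e^{-\Omega(\ell^2)}+n^{-2}\big)\le4k^2/\ell+o(1).$$
By Markov's inequality the sum is at most $k^2$ with probability $1-o(1)$. It bounds both $k|H|$ and $|E|$. □

### 4.4 Absorbing a Perturbation

We use a Cameron–Martin type change of variables that may depend on the final query graph.

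**Lemma 4.** *Let $F,F'$ be arrays depending on a standard Gaussian vector $\omega$, and let $G(\omega)$ be the graph queried on $F(\omega)$. For each graph $G$ in a family $\mathcal G$, let $T_G$ be a volume-preserving bijection such that $F'(T_G\omega)=F(\omega)$ on the edges of $G$. Put*
$$\mathcal L=\tfrac12\|\omega\|^2-\tfrac12\|T_{G(\omega)}\omega\|^2.$$
*Then, for every set $\mathcal A$ of transcripts,*
$$\mathbf E\big[e^{\mathcal L};\ G(\omega)\in\mathcal G,\ \text{the transcript on }F\text{ is in }\mathcal A\big]\le\Pr[\text{the transcript on }F'\text{ is in }\mathcal A].$$

*Proof.* If the run on $F(\omega)$ queries $G$, then the run on $F'(T_G\omega)$ has the same transcript, by induction on the queries. In particular it queries $G$, so the images of the sets $\{G(\omega)=G\}$ are disjoint. Change variables on each set and add. □

Condition on the types and on all $\xi_i,g_i,\psi_i$, with the $\psi_i$ satisfying (R1). The remaining Gaussian vector is $\omega=(\zeta,b^0,\dots,b^{\ell-1},Z)$. For a fixed graph $G$, we now build a map that changes the entries on $E$ by prescribed amounts and preserves all other queried entries.

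Given $\Gamma\in\mathbb R^E$, define vectors $V=\mathcal R\Gamma$ as follows. For $i\notin L$, let $V_i=0$. For $i\in L$, let $V_i$ be the shortest vector such that, for each neighbor $j$ of $i$,
$$\langle V_i,\psi_j\rangle=\begin{cases}\Gamma_{ij}/2&j\in L,\\ \Gamma_{ij}&j\notin L.\end{cases}$$
The map $\mathcal R$ is linear, and $\langle V_i,\psi_j\rangle+\langle\psi_i,V_j\rangle=\Gamma_{ij}$ on $E$. Define two further arrays on $E$:
$$(\mathcal B_tV)_{ij}=\langle V_i,b_j^t\rangle+\langle b_i^t,V_j\rangle,\qquad(VV^\top)_{ij}=\langle V_i,V_j\rangle.$$
Vertices in $L$ have degree at most $k$, so (R1) gives
$$\|V\|^2\le\frac{\|\Gamma\|^2}{144d},\qquad\|\mathcal B_tV\|^2\le8d\|V\|^2\le\frac{\|\Gamma\|^2}{16},\qquad\|VV^\top\|\le\|V\|^2.\tag{4.4}$$

Adding $V$ to $b^t$ changes the entries on $E$ by $\Gamma+\mathcal B_tV+VV^\top$. We pass the two unwanted terms to the next level. Starting at a level $r\in\{0,\dots,\ell\}$, set
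$$\Gamma_r=2^{-r}\Gamma,\qquad V^t=\mathcal R\Gamma_t,\qquad\Gamma_{t+1}=-\mathcal B_tV^t-V^t(V^t)^\top\qquad(r\le t<\ell).$$
Add $V^t$ to $b^t$ at each of these levels, and add $\Gamma_\ell/\tau$ to $Z$ on $E$.

The changes in the entries telescope to exactly $2^{-r}\Gamma$. The shift at each level depends only on earlier levels, so the map is a volume-preserving bijection. Write $\mathcal L_r(\Gamma)$ for the corresponding quantity $\mathcal L$ of Lemma 4.

To identify its linear part, define arrays on $E$ by
$$M_\ell=Z/\tau,\qquad M_t=\mathcal R^*(b^t-\mathcal B_t^*M_{t+1}),$$
where $*$ denotes the adjoint. These arrays do not depend on $\Gamma$. Let $\lambda$ be the maximum of $2^{-t}|\langle M_t,zz^\top\rangle|$ over $0\le t\le\ell$ and vectors $z$ supported on $L$ with $\|z\|\le1$.

**Lemma 5.** *If (R1) holds and $\|\Gamma\|\le d$, then*
$$\big|\mathcal L_r(\Gamma)+2^{-r}\langle M_r,\Gamma\rangle\big|\le(1+\lambda)\|\Gamma\|^2/d.$$

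*Proof.* By (4.4) and induction, $\|\Gamma_{t+1}\|\le\|\Gamma_t\|/2$. Hence $\|V^t\|^2\le4^{-t}\|\Gamma\|^2/(144d)$ and $\|\Gamma_\ell/\tau\|^2\le\|\Gamma\|^2/d$. Half the squared length of the total shift is therefore at most $\|\Gamma\|^2/d$.

The definitions give
$$\langle M_t,\Gamma_t\rangle=\langle V^t,b^t\rangle+\langle M_{t+1},\Gamma_{t+1}\rangle+\langle M_{t+1},V^t(V^t)^\top\rangle.$$
Summing over $t$, the inner product of the shift with $\omega$ equals
$$2^{-r}\langle M_r,\Gamma\rangle-\sum_t\langle M_{t+1},V^t(V^t)^\top\rangle.$$
Apply the definition of $\lambda$ to each of the $d$ columns of $V^t$. The last sum is then at most $\sum_t2^{t+1}\lambda\|V^t\|^2\le\lambda\|\Gamma\|^2/d$ in absolute value. □

### 4.5 Bounding the Second-Order Term

The predictor chooses the support of $M_t$ after seeing correlated entries, so we cannot treat $M_t$ as a matrix with independent entries. Instead we show that a large $\lambda$ would contradict Lemma 4. The Gaussian averaging below follows the PAC-Bayesian method for matrix norms [5].

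For vectors $z,z'$, let $z\odot z'$ have entry $(z_iz'_j+z'_iz_j)/2$ on edges with both ends in $L$, and zero elsewhere.

**Lemma 6.** *With probability $1-o(1)$, we have $\lambda\le3$ and $\langle M_0,\xi\odot\xi\rangle\ge-2k\ell$.*

*Proof.* Fix $r,z,z'$ and a set $H_0$ of rare examples. Let $\Gamma$ have entries $(z_iz'_j+z'_iz_j)/2$ on all pairs of rare examples outside $H_0$, and zero elsewhere. This array does not depend on $\omega$, and it agrees with $z\odot z'$ on $G$ whenever $H=H_0$. Apply Lemma 4 with $F=W^0$, $F'=W^0-2^{-r}\Gamma$, and the graphs for which $H=H_0$. Summing over $H_0$ gives
$$\mathbf E\big[e^{\mathcal L_r(z\odot z')};\ |H|\le k\big]\le(N+1)^k.$$

Put $B=k\ell$, so that $(\ell+2)(N+1)^ke^{-B}=o(1)$. Use the bound once with $z=z'=\xi$, and also average it over independent standard Gaussian vectors $z,z'$. By Markov's inequality and Lemma 3, with probability $1-o(1)$ we have (R1), (R2), $|E|\le k^2$, and
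$$\mathcal L_0(\xi\odot\xi)\le B,\qquad\mathbf E_{z,z'}\,e^{\mathcal L_r(z\odot z')}\le e^B\quad\text{for all }r.\tag{4.5}$$

Fix such an outcome. If $\lambda>0$, choose $r$, a unit vector $u$ supported on $L$, and a sign $\varsigma$ with $-\varsigma2^{-r}\langle M_r,uu^\top\rangle=\lambda$. For independent standard Gaussian vectors $f,f'$, let
$$\Gamma=(\sqrt B\,u+f)\odot(\varsigma\sqrt B\,u+f').$$
Summing over the edges inside $L$,
$$\mathbf E\|\Gamma\|^2\le\sum_{ij}(1+Bu_i^2)(1+Bu_j^2)\le k^2+Bk+B^2/2\le B^2.$$

Let $\mathcal E$ be the event that $\|\Gamma\|^2\le8B^2$ for all four choices $(\pm f,\pm f')$. It has probability at least $1/2$, and on it Lemma 5 applies. Conditionally on $\mathcal E$, every term that is odd in $f$ or in $f'$ has mean zero. Shifting the Gaussians and then applying Jensen's inequality on $\mathcal E$, we get
$$\begin{aligned}e^B&\ge\mathbf E_{f,f'}\exp\big(\mathcal L_r(\Gamma)-\sqrt B\langle u,f+\varsigma f'\rangle-B\big)\\&\ge\tfrac12\exp\big(B\lambda-8(1+\lambda)B^2/d-B\big).\end{aligned}$$
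Since $B/d=\ell^{-3}$, this forces $\lambda\le2+o(1)$.

Finally, $\|\xi\odot\xi\|\le k\ell$. Lemma 5 and (4.5) give $-\langle M_0,\xi\odot\xi\rangle\le B+4B^2/d\le2B$. □

### 4.6 Proof of Theorems 2 and 3

We first prove Proposition 1. We move $W^0$ in both directions and add the two log likelihood ratios, so that their linear terms cancel. This device is familiar from Pfister's proof of the Mermin–Wagner theorem [12].

Fix $G$ and $s=\pm s_0$. For each $i\in H$, replace $\zeta_i$ by $\zeta_i-s\eta\xi_i/\kappa$. By (4.2), the new $h_i^s$ equals the old $h_i$. On the queried edges, the new $W^s$ now differs from the old $W^0$ only on $E$, where the difference is $s\Gamma'+s^2\,\xi\odot\xi$, with
$$\Gamma'_{ij}=1_{i\in L}\,\xi_i\langle v,h_j\rangle+1_{j\in L}\,\xi_j\langle v,h_i\rangle.$$
Cancel this difference with the map of Section 4.4, starting at level $0$.

The difference depends on $\omega$ only through $\zeta$, so the combined map is still triangular and volume-preserving. It satisfies Lemma 4 with $F=W^0$, $F'=W^s$, and
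$$\mathcal L^s=\sum_{i\in H}\Big(\frac{s\eta\xi_i\zeta_i}{\kappa}-\frac{s^2\eta^2\xi_i^2}{2\kappa^2}\Big)+\mathcal L_0\big(-s\Gamma'-s^2\,\xi\odot\xi\big).$$

Let $\mathcal Z$ be the event that (R1), (R2) and the conclusions of Lemmas 3 and 6 hold. It has probability $1-o(1)$. On $\mathcal Z$, (4.3) gives $\|\Gamma'\|=O(k\ell)$, and Lemma 5 yields
$$\mathcal L^{s_0}+\mathcal L^{-s_0}\ge-s_0^2\Big(\frac{k\ell}{\kappa^2}+4k\ell+O\Big(\frac{k^2\ell^2}{d}\Big)\Big)=-O(\ell^{-2}).$$

Put $Y_\pm=1_{\mathcal Z}\exp(\mathcal L^{\pm s_0})$ and remove the conditioning. Lemma 4 gives $\mathbf EY_\pm\le1$, and the last display gives $\mathbf E\sqrt{Y_+Y_-}\ge1-o(1)$. If $J=\mathbf E\min(Y_+,Y_-)$, then Cauchy–Schwarz gives
$$\big(\mathbf E\sqrt{Y_+Y_-}\big)^2\le J(2-J),$$
so $J=1-o(1)$. By Lemma 4 again, the probability of any set of transcripts under $W^{s_0}$, plus the probability of its complement under $W^{-s_0}$, is at least $J$. This proves Proposition 1.

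Averaging over the coupling of Lemma 2, the error on a rare test point is at least $\frac12-\delta-o(1)$. The overall error is therefore at least $(0.499-o(1))p$, even after we discard the outcomes on which Lemma 1 fails. This exceeds $\epsilon$. Some remaining outcome gives Theorem 2 using $K_2$, and some remaining outcome gives Theorem 3 using $K_1$. □

## 5 Noisy Evaluations

A kernel with margin $\gamma$ is a good similarity function with margin of order $\gamma^2$ at constant error, and this loss is tight [2, Theorems 7 and 9]. Treating it as a similarity function thus gives a budget of about $\gamma^{-8}$, far above the optimum. We now show that this larger budget becomes necessary under persistent noise.

Suppose each answer is $K(x_i,x_j)$ plus $N(0,\sigma^2)$ noise. The noise is *fresh* if it is drawn independently for every query. It is *persistent* if it is drawn independently once for each pair $\{i,j\}$. Fresh noise is a model of the repeated measurements used to estimate quantum kernels, for which upper bounds appear in [11].

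**Theorem 4 (Noisy kernels).** *Fix $0<\epsilon\le0.49$ and let $\gamma\le\sigma\le1$. The optimal budget for error $\epsilon$ with a $\gamma$-good kernel is $\tilde\Theta(\sigma^2/\gamma^6)$ under fresh noise and $\tilde\Theta(\sigma^4/\gamma^8)$ under persistent noise.*

*Proof.* **Upper bounds.** Let $M=4/\gamma^2$ and $r=\lceil C\sigma^2M\log(1/(\epsilon\gamma))\rceil$ for a large constant $C$. Use batches of size $b=1$ for fresh noise and $b=r$ for persistent noise. Maintain a vector $\beta$, initially zero, that is a sum of at most $M$ batch averages of $y\phi(x)$.

For a new point, estimate $\langle\beta,\phi(x)\rangle$ using $r$ evaluations per batch. Their noises are independent in both models, so with high probability all estimates are accurate to $1/3$.

In each round, draw $\tilde O(b/\epsilon)$ new examples and flag those with estimated margin at most 1. If at least $b$ are flagged, add the average of $b$ of them to $\beta$. Otherwise stop. Each update increases $\|\beta\|^2$ by less than 4 and increases the inner product with the true separator by at least $\gamma$. So there are at most $M$ updates.

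Every example with margin at most $2/3$ is flagged. By a Chernoff bound, such examples have mass at most $\epsilon/2$ when we stop, and all other test points are classified correctly. The failure probabilities can be made to total at most $\epsilon/2$. The cost is $\tilde O(M^2rb/\epsilon)$, as claimed.

**Lower bounds.** Use the parameters of Section 4.1 for $\epsilon=0.49$, so that $p=1$. We may assume $Q\le\gamma^{-8}$, so the pool is still distinct with probability $1-o(1)$.

Suppose two arrays differ by at most $\Delta$ in each entry and are observed with independent Gaussian noise of variance $\rho^2$. By the chain rule, their transcripts have relative entropy at most $Q\Delta^2/(2\rho^2)$. When this is $o(1)$, Pinsker's inequality shows that they cannot be distinguished.

For fresh noise, use $K_1$. By (4.2) and (4.3), the arrays $W^{\pm s_0}$ differ entrywise by $O(\ell/\sqrt d)$. The kernels therefore differ by $O(d^{-3/2})=\tilde O(\gamma^3)$, which gives the bound.

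For persistent noise, keep only the first two coordinates of $h$. Let $K=\langle h,h'\rangle/D$ with $D=\delta^2/(4\gamma^2)$, and raise the diagonal to 1. With probability $1-o(1)$ this is a $\gamma$-good kernel. After multiplying answers by $D$, write the noise as $\rho(Z'+Z'')$, with $Z',Z''$ independent standard Gaussians and $\rho=\sigma D/\sqrt2$.

Couple the test vectors as in the first step of Lemma 2. Write $h_j=y_j\mu+Sg_j$, with $S=\mathrm{diag}(\kappa,1)$ and $g_j\sim N(0,I_2)$. Apart from $Z''$, the entry for the pair $\{0,j\}$ is
$$y_j\langle h^\pm,\mu\rangle+\big\langle q^\pm,(g_j,Z'_{0j})\big\rangle,\qquad q^\pm=(Sh^\pm,\rho)\in\mathbb R^3.$$
The first term is the same in both cases. The lengths of $q^\pm$ differ by $O(\ell/\rho)$, and a rotation through an angle $O(\sqrt\ell/\rho)$ takes the direction of $q^+$ to that of $q^-$.

In the negative case, apply this rotation to every $(g_j,Z'_{0j})$, which preserves their law. With probability $1-o(1)$ all these vectors have length $O(\sqrt\ell)$. All entries, for both the test point and the pool, then differ by $O(\ell^{3/2}/\rho)$. The remaining noise $\rho Z''$ gives relative entropy $O(Q\ell^3/\rho^4)$, which proves the bound. □

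## 6 Conclusions

Assuming only that good weights exist has a definite price: the number of evaluations rises from about $1/\gamma^2$ to about $1/(\epsilon\gamma^4)$. The landmark algorithm of [2] is optimal in this respect, as is the kernel Perceptron for kernels. Low-rank approximation, adaptive choice of landmarks, and advance knowledge of the test point can save only logarithmic factors in the worst case.

These results have three limits. We have not optimized the logarithmic factors. The noisy lower bounds do not determine the dependence on $\epsilon$. Finally, our hard kernels are artificial and are accessed as black boxes, so the bounds do not cover methods that use an explicit representation of the data.

## References

1. A. Backurs, P. Indyk, and L. Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. In *NIPS*, 2017.
2. M.-F. Balcan, A. Blum, and N. Srebro. A theory of learning with similarity functions. *Machine Learning*, 72:89–112, 2008.
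3. M. Brennan, G. Bresler, and B. Huang. De Finetti-style results for Wishart matrices: Combinatorial structure and phase transitions. Preprint, 2021.
4. S. Bubeck, J. Ding, R. Eldan, and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49, 2016.
5. O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.
6. N. Cesa-Bianchi, Y. Mansour, and O. Shamir. On the complexity of learning with kernels. In *COLT*, 2015.
7. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.
8. A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.
9. M. Fernández, D. Woodruff, and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. In *ICML*, 2019.
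10. Y. Freund and R. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37:277–296, 1999.
11. G. Gentinetta, A. Thomsen, D. Sutter, and S. Woerner. The complexity of quantum support vector machines. *Quantum*, 8, 2024.
12. C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Communications in Mathematical Physics*, 79, 1981.

## A Goodness of the Random Problem

*Proof of Lemma 1.* By Gaussian tail bounds and a union bound, with probability $1-O(1/n)$ all points and pairs satisfy
$$\|\phi(x)\|^2\le C\ell d-1,\qquad|W_{xx'}|\le C\sqrt{\ell^3d},\qquad|Z_{xx'}|\le\sqrt\ell.$$
For the middle bound, each of the $\ell+1$ inner products of independent Gaussian vectors is $O(\sqrt{\ell d})$. With the same probability, every common point has $|h(1)|\le\sqrt\ell$ and every rare point has $yh(1)\ge\delta/2$.

**The kernel.** Subtract the Gram matrix of $\phi$ from $C\ell d\,K_1$. The remainder has diagonal entries at least 1, and its absolute off-diagonal row sums are at most $n\tau\sqrt\ell\le1$. It is therefore positive semi-definite. So $K_1$ has a feature map whose first block is $\phi/\sqrt{C\ell d}$.

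Every point satisfies $y(a+h(1))\ge\delta/2$. The margin is thus at least $\delta/(2\sqrt{2C\ell d})$, which exceeds $\gamma$ because $\ell d\le\gamma^{-2}\ell^{-3}$.

**The similarity function.** We choose weights and compute $\beta=\mathbf E[wy\phi]$, the expectation being over the construction of one point.

If $p\le1/2$, give weight 1 to common points with $yh(1)>0$, and weight 0 to all others. Then $\beta$ has coordinate $2(1-p)\sqrt\ell$ on $a$, coordinate $(1-p)/\sqrt{2\pi}$ on $h(1)$, and zeros elsewhere.

If $p=1$, then $yh(2)\sim N(\delta,1)$. By continuity, some $t>0$ has $\mathbf E[yh(2);\ yh(2)\le t]=0$. Give weight 1 exactly when $yh(2)\le t$. The only nonzero coordinate of $\beta$ is then on $h(1)$, and it is at least $\delta/3$.

In both cases, every point has $y\langle\phi(x),\beta\rangle\ge\delta^2/6$.

The average $\hat\beta$ of $wy\phi$ over the $n$ points satisfies $\mathbf E\|\hat\beta-\beta\|^2=O(\ell d/n)$. Except with probability $n^{-1/2}=o(p)$, replacing $\beta$ by $\hat\beta$ therefore changes each margin by $O(\ell d\,n^{-1/4})=o(1)$. The diagonal and the term $\tau Z$ also contribute $o(1)$. Hence $K_2$ has similarity margin at least $\delta^2/(7C\sqrt{\ell^3d})$, which exceeds $\gamma$ because $\ell^3d\le\gamma^{-2}/\ell$. □
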